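# Characterizing the Dependency Structures that Guarantee Exact Symbolic Representations for Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when sequences of options can be evaluated exactly by a finite symbolic model, in domains whose state consists of $n$ continuous variables and a finite mode. The standard construction assumes abstract subgoal options. We replace that assumption with a condition on the options' *signature*, which records the variables they overwrite and the values they relate. Every domain with a given signature has an exact set-based representation if and only if the chains of dependencies that the signature generates have bounded length. Otherwise, plan existence is undecidable for that signature, even with linear constraints. In the bounded case, the worst-case number of symbols is a tower of exponentials of height $n\pm O(1)$. For probabilistic planning, where the signature must also record preconditions, every domain with the signature has an exact finite abstract MDP if and only if connected clusters of dependencies have bounded size. Deciding either condition is PSPACE-complete.

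## Introduction

An agent with high-level skills can use a classical planner only if it has a symbolic description of those skills. Konidaris, Kaelbling, and Lozano-Perez (2014) showed that such a description can be derived from the skills themselves. Their Theorem 2 gives a finite PDDL model whose operators track exactly the set of low-level states that the agent may occupy. It assumes *abstract subgoal options*, which overwrite some variables with values that do not depend on the starting state. The probabilistic versions of the construction are also built on subgoal options (Konidaris, Kaelbling, and Lozano-Perez 2015; 2018).

Many skills violate this assumption. An object that is put down ends up wherever the hand was. Even a *partitioned* option, which selects among finitely many subgoals according to the starting state, causes difficulty. When the possible states straddle several cells of the partition, the outcome is correlated with variables that the option left alone, and these correlations can accumulate along a plan.

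We study *which patterns of dependence between variables guarantee that an exact finite representation exists*. We record such a pattern as a signature, and unroll it over time into a graph whose vertices are the successive values of the variables. For domains with $n$ continuous variables and a finite mode, and plans that are fixed sequences of options, we prove the following.

1. A signature guarantees an exact PDDL model if and only if paths in these graphs have bounded length. Every other signature has an undecidable planning problem. This already happens for partitioned abstract subgoal options on two real variables and a mode.
2. In the bounded case, a tower of exponentials of height $n\pm O(1)$ is both sufficient and, in the worst case, necessary for the number of symbols.
3. A signature that also records preconditions guarantees an exact finite probabilistic model if and only if the connected components of these graphs have bounded size.
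4. Each of the two conditions is PSPACE-complete to decide.

The central contribution is that these conditions are exact: *no weaker condition on the signature gives either guarantee*. An individual domain that violates them may still have a finite model because of its particular classifiers. That bounded paths imply finiteness is, in substance, the bounded lookback theorem of Felli, Montali, and Winkler (2022) for data-aware systems. To our knowledge, the converse, the size bounds, the probabilistic characterization and the complexity result are new.

## Background and Setting

### Options and Plans

The state space is $S=Q\times X^n$, where $Q$ is a finite set of *modes* holding all discrete information, and $X=\mathbb{R}^d$. We write $V=\{1,\dots,n\}$ for the continuous variables. All of our negative results use $d=1$.

The agent has finitely many options (Sutton, Precup, and Singh 1999). Option $o$ has an initiation set $I_o$, and each state in $I_o$ has a nonempty set of possible successors. For $Y\subseteq I_o$, the *image* $\mathrm{Im}(Y,o)$ is the set of possible successors of states in $Y$. We ignore rewards and durations.

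A *domain* consists of the options, a start set $Z$, and a goal set $g$. A plan $o_1\cdots o_L$ generates the sets $Z_0=Z$ and $Z_t=\mathrm{Im}(Z_{t-1},o_t)$. It is *feasible* if $Z_{t-1}\subseteq I_{o_t}$ for every $t$, and *satisficing* if also $Z_L\subseteq g$.

An *abstract subgoal option* changes only the variables in its *mask*, and their possible new values do not depend on the starting state. A *partitioned* abstract subgoal option has this property on each of finitely many cells of $I_o$. The mode counts as a variable in both definitions.

### High-Level Planning

A set-theoretic model has finitely many propositions and operators. An operator lists the propositions that it requires, adds, and deletes. Each proposition $p$ is grounded in a set $\mathcal G(p)\subseteq S$. An abstract state $P$ is a set of true propositions, with grounding $\mathcal G(P)=\bigcap_{p\in P}\mathcal G(p)$.

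**Definition 1.** An *exact representation* of a domain is a set-theoretic model whose start state has grounding $Z$, and whose operators are labeled by options or by the goal. At every reachable abstract state $P$, the following must hold.

- Some goal operator is applicable if and only if $\mathcal G(P)\subseteq g$. Goal operators have no effects.
- Some operator labeled $o$ is applicable if and only if $\mathcal G(P)\subseteq I_o$.
- Every applicable operator labeled $o$ yields a state $P'$ with

$$\mathcal G(P')=\mathrm{Im}(\mathcal G(P),o).\tag{1}$$

Equation (1) is the conclusion of Theorem 2 of Konidaris, Kaelbling, and Lozano-Perez (2014), with the same grounding scheme. An exact representation is a finite automaton, so its existence implies that the satisficing plans form a regular language.

## Signatures and Histories

We first need a way to describe an option that exposes its dependencies. For $M\subseteq V$, let $M'=\{v' : v\in M\}$. The symbol $v$ stands for a variable's *old* value and $v'$ for its *new* value.

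**Definition 2.** A *branch* consists of modes $q$ and $q'$, a mask $M\subseteq V$, and finitely many *constraints*. A constraint is an arbitrary relation on a subset of $V\cup M'$, called its *scope*. The branch allows a transition from $(q,x)$ to $(q',x')$ if $x'$ agrees with $x$ outside $M$ and all of its constraints hold. A finite set of branches *describes* option $o$ if, from every state in $I_o$, they allow exactly the possible successors.

Every option has a description, with one branch for each pair of modes and one constraint on all old and new values. Descriptions with smaller scopes say more about the option. A domain is *linear* if $d=1$ and, in each mode, its constraints, initiation sets, start set and goal are given by Boolean combinations of rational linear inequalities.

**Definition 3.** A *shape* is a pair $(M,\Gamma)$, where $\Gamma$ is an undirected graph on $V\cup M'$. A branch has this shape if its mask is $M$ and each of its scopes is a clique of $\Gamma$. A *signature* $\Sigma$ is a finite set of shapes. A domain *conforms* to $\Sigma$ if its options are described by branches with shapes in $\Sigma$.

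Conformance places no restriction on initiation sets, the start set, or the goal. We call a signature *separated* if none of its edges joins an old value to a new one.

**Definition 4.** The *history graph* of a sequence of shapes $(M_1,\Gamma_1),\dots,(M_L,\Gamma_L)$ is built as follows. At time 0 there is one *live* vertex for each variable. Step $t$ creates a fresh vertex for each $v\in M_t$ and adds the edges of $\Gamma_t$, reading $v$ as the vertex live at time $t-1$ and $v'$ as the fresh vertex. The fresh vertices then replace their predecessors as the live vertices at time $t$.

Exactly $n$ vertices are live at each time. The times at which a vertex is live form a nonempty interval of integers, and the intervals of adjacent vertices overlap or abut.

**Definition 5.** The *chain length* $\ell(\Sigma)$ is the supremum of the number of vertices in a simple path, over the history graphs of all sequences of shapes from $\Sigma$. The *cluster size* $\kappa(\Sigma)$ is the corresponding supremum for connected components.

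Clearly $\ell(\Sigma)\le\kappa(\Sigma)$.

### Examples

**Abstract Subgoal Options.** The only constraint is the effect set, whose scope is $M'$. A vertex is adjacent only to vertices created with it, so $\kappa\le n$.

**Placing an Object.** Let $h$ be the position of a hand and $u$ that of an object. A reaching option has mask $\{h\}$ and no edges. A placing option sets $u'$ to within some tolerance of $h$, so it has mask $\{u\}$ and edge $\{h,u'\}$. No finite partition makes it an abstract subgoal option. The components of the history graphs are stars, so $\ell=3$ and $\kappa=\infty$. If placing also retracts the hand to a fixed region, then $\kappa=2$. If we instead add an option that moves the hand to the object, then $\ell=\infty$.

**Partitioned Options.** Take two variables and two shapes, with masks $\{1\}$ and $\{2\}$. Each has the single edge $\{1,2\}$, representing a partition that tests both old values. This signature is separated. Alternating its shapes produces arbitrarily long paths, so $\ell=\infty$.

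### Recognizing Chains

A *letter* is a shape of $\Sigma$ in which some edges have been selected and directed; we call these *arcs*. A letter may also put a *source mark* on one element of $V\cup M'$, and may put a *sink mark* on one. It is *active* if it has an arc.

A word of letters places arcs and marks on its history graph. The word *traces a path* if its arcs, counted with multiplicity, form one simple directed path, and its only marks are one source mark on the first vertex and one sink mark on the last.

**Lemma 1.** *The words that trace a path are accepted by a deterministic automaton with $2^{O(n^2)}$ states, whose transitions can be computed in polynomial time. If some accepting run contains a loop with an active letter, then accepted words have arbitrarily many active letters and $\ell(\Sigma)=\infty$. Otherwise $\ell(\Sigma)\le 2^{O(n^2)}$. The same holds for $\kappa(\Sigma)$, using words whose selected edges form a tree.*

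*Proof.* Count a source mark as an incoming arc and a sink mark as an outgoing arc. A word traces a path exactly when it has one source mark, every touched vertex has in-degree and out-degree 1, and the arcs connect the touched vertices.

The automaton stores:

- the in-degree and out-degree of each live vertex;
- which touched live vertices are connected by the arcs read so far;
- whether a source mark has occurred;
- the number of components of touched vertices that contain no live vertex.

A letter touches only live and fresh vertices, so this information can be updated. The automaton rejects if a degree exceeds 1, a touched vertex is replaced with a degree still 0, a second source mark occurs, or the last count reaches 2. It accepts if a source mark has occurred, all touched live vertices have both degrees 1, and there is one component in total. It has $N\le 4^{n+1}(n+1)^n+1$ states.

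Repeating a loop with an active letter gives accepted words with arbitrarily many active letters, and hence arbitrarily long paths. If there is no such loop, an accepted word has at most $N$ active letters, each with at most $2n$ arcs. Any path with an edge can be traced, by selecting each of its edges at one step that supplies it. Hence $\ell\le 2nN+1$.

For trees, omit the marks and degrees, process the selected edges one at a time, and reject an edge whose ends are already connected. Every component has a spanning tree, and each letter contributes fewer than $2n$ edges to a tree, so the same argument applies. ∎

## Constructing an Exact PDDL Description

We now show that bounded chain length suffices for an exact representation. We first count the relations that sequences of branches can define, and then use them to build symbols and operators. Write $\exp_0(z)=z$ and $\exp_{j+1}(z)=2^{\exp_j(z)}$.

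**Counting Branch Relations.** For a nonempty sequence of branches $\beta$, let $R_\beta\subseteq S\times S$ be the composition of their transition relations. Following Felli, Montali, and Winkler (2022), we express $R_\beta$ by a formula of bounded quantifier depth. The additional point here is that $n$ nested blocks of quantifiers suffice, whatever the chain length.

**Lemma 2.** *Suppose a domain conforms to $\Sigma$ using at most $r\ge1$ constraints, and $\ell=\ell(\Sigma)<\infty$. Let $\alpha=r(2n+n\ell)^{2n}$. There are at most $|Q|^2\,2^n\exp_{n+1}(2\alpha)$ distinct nonempty relations $R_\beta$.*

*Proof.* For $0\le j\le n$ let $k_j=2n+(n-j)\ell$, and take logical variables $y_1,\dots,y_{k_0}$ ranging over $X$. An *atom* is a constraint applied to some of these variables. Scopes have at most $2n$ elements, so there are at most $\alpha$ atoms.

Let $\Phi_0$ be the set of conjunctions of atoms. For $j\ge1$, let $\Phi_j$ be the set of conjunctions whose conjuncts are atoms in $y_1,\dots,y_{k_j}$, or formulas

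$$\exists y_{k_j+1}\cdots\exists y_{k_{j-1}}\ \psi,\qquad \psi\in\Phi_{j-1}.$$

Ignoring the order and repetition of conjuncts, the sizes $f_j=|\Phi_j|$ satisfy $f_0\le2^\alpha$ and $f_j\le 2^{\alpha+f_{j-1}}$. It follows that

$$f_j+2\alpha\le\exp_{j+1}(2\alpha).$$

The base case is $2^\alpha+2\alpha\le4^\alpha$. For the inductive step, put $e=\exp_j(2\alpha)$; then $f_j\le2^{e-\alpha}\le 2^{e-1}$ and $2\alpha\le e\le2^{e-1}$.

Fix $\beta$ with $R_\beta$ nonempty, so that its consecutive modes match. Choose a shape for each of its branches, and let $H$ be the resulting history graph. Each constraint of each branch has an *instance* on a clique of $H$. The *width* of a set of vertices is the largest number of them that are live at one time.

*Claim.* Let $U$ have width at most $j$, and let its neighbors outside $U$ be named by distinct variables among $y_1,\dots,y_{k_j}$. Then the statement "$U$ has values satisfying every instance that mentions a vertex of $U$" is equivalent to a formula in $\Phi_j$.

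We use induction on $j$. If $j=0$, then $U$ is empty and the statement is the empty conjunction. Let $j\ge1$. A clique meets at most one component of the subgraph induced by $U$. The statement is therefore the conjunction of the statements for those components, and it suffices to treat one component $C$.

Choose a simple path $J$ in $C$ from a vertex live at the earliest time covered by $C$ to a vertex live at the latest. It has at most $\ell$ vertices. Consecutive vertices have overlapping or abutting intervals, so some vertex of $J$ is live at every time covered by $C$. Thus $C\setminus J$ has width at most $j-1$.

Name the vertices of $J$ using $y_{k_j+1},\dots,y_{k_{j-1}}$. All outside neighbors of $C\setminus J$ now have names, so by induction its statement is equivalent to a formula in $\Phi_{j-1}$. Conjoin the atoms for the instances that mention $J$ but not $C\setminus J$, and quantify the new names. The result lies in $\Phi_j$, which proves the claim.

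Finally, name the initial vertex of each variable $v$ by $y_v$, and name its final vertex $y_{n+v}$ if $v$ is ever overwritten. Apply the claim to the remaining vertices with $j=n$, and conjoin the atoms for instances that mention only named vertices. The relation $R_\beta$ is determined by this member of $\Phi_n$, its first and last modes, and the set of overwritten variables. ∎

**Building Symbols and Operators.** For every set $Y$ that some feasible plan generates from $Z$, including $Z$ itself, create a proposition $p_Y$ with grounding $Y$. The start state is $\{p_Z\}$.

Whenever $Y\subseteq I_o$, create an operator labeled $o$ that requires $p_Y$. If $Y'=\mathrm{Im}(Y,o)$ differs from $Y$, the operator deletes $p_Y$ and adds $p_{Y'}$. Whenever $Y\subseteq g$, create a goal operator that requires $p_Y$.

**Theorem 1.** *If $\ell(\Sigma)<\infty$, then every domain that conforms to $\Sigma$ has an exact representation. If the domain is described using $r$ constraints, the representation has at most*

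$$\exp_{n+2}\big((r+|Q|)\,2^{O(n^3)}\big)$$

*propositions. For linear domains it can be computed, and plan existence is decidable.*

*Proof.* Let $\mathcal B$ consist of $Z$ and all the sets $R_\beta(Z)$. For $Y\subseteq I_o$, the image $\mathrm{Im}(Y,o)$ is the union of $R_b(Y)$ over the branches $b$ of $o$. Relational images distribute over unions, and $R_b(R_\beta(Z))=R_{\beta b}(Z)$. By induction, every set generated by a feasible plan is a union of members of $\mathcal B$.

There are therefore at most $2^{|\mathcal B|}$ propositions. Lemma 2 gives $|\mathcal B|\le\exp_{n+1}(2\alpha+2|Q|+n+1)$, and Lemma 1 gives $\alpha\le (r+1)2^{O(n^3)}$. This proves the bound. Every reachable abstract state is a singleton $\{p_Y\}$ with grounding $Y$, so Definition 1 holds by construction.

In a linear domain, Fourier–Motzkin elimination computes images and decides inclusion and equality of sets. A breadth-first search from $Z$ therefore finds all the sets $Y$ and terminates. ∎

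On abstract subgoal options, the factored construction of Konidaris, Kaelbling, and Lozano-Perez (2014) has a singly exponential vocabulary and should be preferred. Once options are partitioned, however, the tower cannot be avoided. As in their bound, we count classifiers without charging for the size of each one.

**Theorem 2.** *For every $n\ge2$ there is a domain with $n$ real variables, two modes, $4n-3$ partitioned abstract subgoal options and $O(n)$ constraints, conforming to a signature with $\ell\le2n-1$, whose exact representations all have at least $\exp_{n-2}(n)$ propositions.*

*Proof.* Let $Y_n=\{1,\dots,n\}$, and for $i<n$ let $Y_i$ be the set of subsets of $Y_{i+1}$. Thus $|Y_1|=\exp_{n-1}(n)$. Divide the range of $x_i$ into $|Y_i|$ intervals of positive length, so that $x_i$ encodes an element $[x_i]\in Y_i$.

The mode is *alive* or *dead*, and death is permanent. The start set consists of all alive states and the goal of all dead states. All options are always executable:

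- For $2\le i\le n$, option $\mathrm{draw}_i$ redraws $x_i,\dots,x_n$ from independent Gaussians.
- For $i<n$, options $\mathrm{in}_i$ and $\mathrm{out}_i$ check $[x_{i+1}]\in[x_i]$ and $[x_{i+1}]\notin[x_i]$, respectively.
- For $y\in Y_n$, option $\mathrm{is}_y$ checks $[x_n]=y$.

A check changes no real variable, and sets the mode to dead if it fails.

The only edges needed join variables $i$ and $i+1$. Overwriting $x_i$ also overwrites $x_{i+1}$, so each vertex of variable $i+1$ has at most one neighbor belonging to variable $i$. Every history graph is therefore a forest with $n$ levels, and $\ell\le2n-1$.

For $y\in Y_i$, define a plan $\pi_i(y)$ as follows. Let $\pi_n(y)=\mathrm{is}_y$. For $i<n$, concatenate one block for each $z\in Y_{i+1}$. The block is $\mathrm{draw}_{i+1}\,\pi_{i+1}(z)$, followed by $\mathrm{in}_i$ if $z\in y$ and by $\mathrm{out}_i$ otherwise.

The plan $\pi_i(y)$ leaves $x_1,\dots,x_i$ unchanged. We claim that, from any alive state, it can end alive if and only if $[x_i]=y$. This is clear for $i=n$. By downward induction, the block for $z$ can be survived exactly when the draw gives $[x_{i+1}]=z$, which is always possible, and $[x_i]$ agrees with $y$ about the membership of $z$. The claim follows.

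Consequently $\pi_1(y)\pi_1(y')$ is satisficing if and only if $y\ne y'$. The plans $\pi_1(y)$ must then reach pairwise distinct abstract states, which requires at least $\log_2|Y_1|=\exp_{n-2}(n)$ propositions. ∎

This argument does not use the groundings, so it applies to any deterministic propositional model that identifies the satisficing plans. When $r$ and $|Q|$ are $O(n)$, the bound of Theorem 1 is at most $\exp_{n+4}(n)$ for large $n$. The worst-case height of the tower is therefore $n\pm O(1)$.

## The Limits of Propositional Planning

We next show that every signature with unbounded chains has domains with no finite model. A long chain may wind backward and forward in time, so it cannot simply be used as a register. We use it instead to compute a sum, which does not depend on the order in which the links are laid down.

A *counter program* is a finite directed graph with a start node and a halt node. Its edges are labeled $\mathrm{inc}_i$, $\mathrm{dec}_i$ or $\mathrm{zero}_i$, for $i\in\{1,2\}$. A walk from start to halt is *valid* if, with both counters initially 0, neither becomes negative and counter $i$ is 0 at every $\mathrm{zero}_i$ edge. Whether a program has a valid walk is undecidable (Minsky 1967).

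**Theorem 3.** *Suppose $\ell(\Sigma)=\infty$. Then plan existence is undecidable for linear domains that conform to $\Sigma$, and in one such domain the satisficing plans do not form a regular language. If $\Sigma$ is separated, both statements hold for domains of partitioned abstract subgoal options.*

*Proof.* Given a counter program, we build a domain.

*States.* The mode consists of a state of the path automaton of Lemma 1, a program node, and a *monitor*. The monitor is either permanently *dead*, or consists of a counter $i$, a sign $\sigma\in\{1,-1\}$, and a phase, which is *counting* or *frozen*.

The start set fixes the initial automaton state and the start node. It allows all four counting monitors and all $x\in\mathbb{R}^n$. The goal is that the automaton accepts, the node is halt, and the monitor is not frozen.

*Options.* There is an option $(a,e)$ for each letter $a$, where $e$ is blank or, if $a$ is active, may be a program edge. It is executable when $e$ is blank or leaves the current node. It acts as follows.

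1. Advance the automaton by $a$ and the node by $e$. Redraw the variables in the mask of $a$ from independent standard Gaussians.
2. If the monitor is counting, let $\delta$ be $\sigma$ times the change that $e$ makes to counter $i$. Otherwise let $\delta=0$.
3. Check that a source-marked value is negative and that a sink-marked value is positive. For the first arc $u\to v$ of $a$, in some fixed order, check $v<u+\delta$. For every other arc $u\to v$, check $v<u$. If any check fails, the monitor dies.
4. If the monitor is still counting, and either $\sigma=-1$ or $e$ is labeled $\mathrm{zero}_i$, freeze it with probability $1/2$.

This option is described by branches whose constraints are all of the checks, the negation of one check, or nothing if the monitor was already dead. Each scope is a single value or an edge of the shape of $a$. The domain is therefore linear and conforms to $\Sigma$.

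If $\Sigma$ is separated, each check involves only old values or only new values. Partition the initiation set by the mode and by whether all checks on old values pass. On each cell, the joint distribution of the new mode and the masked variables is fixed. The option is then a partitioned abstract subgoal option.

*Correctness.* We claim that a plan is satisficing if and only if its letters trace a path and its nonblank edges form a valid walk.

The automaton state and program node are determined by the plan. So a satisficing plan must trace a path and follow a walk from start to halt. A plan with these two properties is feasible, and is satisficing exactly when no execution ends with a frozen monitor.

Fix such a plan, and let $c_i(t)\in\mathbb{Z}$ be the value of counter $i$ after step $t$. Consider a monitor $(i,\sigma)$ and a step $t$ at which it is allowed to freeze. Let $u_0,\dots,u_m$ be the values along the traced path. The checks made during the entire plan are

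$$u_0<0,\qquad u_j<u_{j-1}+\delta_j\quad(1\le j\le m),\qquad u_m>0,$$

where freezing at step $t$ gives $\sum_j\delta_j=\sigma c_i(t)$.

Adding these inequalities shows that they require $\sum_j\delta_j>0$. Conversely, if the sum is positive, they are satisfied by $u_j=\delta_1+\dots+\delta_j-(j+1)\varepsilon$ for small $\varepsilon>0$. The vertices of the path are distinct, and initial and redrawn values are unrestricted, so these values occur in some execution.

Some execution therefore ends frozen exactly when a counter becomes negative ($\sigma=-1$) or is positive at one of its zero tests ($\sigma=1$). This happens exactly when the walk is invalid, which proves the claim.

*Conclusion.* By Lemma 1, words that trace a path have arbitrarily many active letters. Any valid walk can be written on the active letters of such a word, with blanks elsewhere. A satisficing plan thus exists if and only if a valid walk exists, and plan existence is undecidable.

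Now take a program whose walks from start to halt spell $\mathrm{inc}_1^*\,\mathrm{dec}_1^+\,\mathrm{zero}_1$. Map each option to the label of its program edge, erasing blanks. This homomorphism sends the satisficing plans onto $\{\mathrm{inc}_1^j\,\mathrm{dec}_1^j\,\mathrm{zero}_1: j\ge1\}$. That language is not regular, and homomorphisms preserve regularity. ∎

All of the checks are strict inequalities. Under a Gaussian start distribution, the executions that expose an invalid walk therefore have positive probability. Applied to our third example, the theorem shows that planning with partitioned abstract subgoal options is undecidable with two real variables and a finite mode.

Theorems 1 and 3 together give the characterization.

**Corollary 1.** *For every signature $\Sigma$, the following are equivalent.*

1. *$\ell(\Sigma)<\infty$.*
2. *Every domain that conforms to $\Sigma$ has an exact representation.*
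3. *In every linear domain that conforms to $\Sigma$, the satisficing plans form a regular language.*
4. *Plan existence is decidable for linear domains that conform to $\Sigma$.*

## Symbols for Probabilistic Planning

To compute the probability that a plan succeeds, symbols must name distributions (Konidaris, Kaelbling, and Lozano-Perez 2015). A *probabilistic domain* has a start distribution $\mu_0$, a measurable goal $g$, and a transition kernel $P_o$ for each option. The measure $P_o(s,\cdot)$ has mass 1 for $s\in I_o$ and is zero otherwise. The success probability of a plan is $(\mu_0P_{o_1}\cdots P_{o_L})(g)$.

**Definition 6.** An *exact abstract MDP* consists of finitely many probability distributions $\mu_0,\dots,\mu_m$ on $S$, the first being the start distribution, and nonnegative matrices $T_o$ such that

$$\mu_iP_o=\sum_jT_o(i,j)\,\mu_j\qquad\text{for all } i \text{ and } o.\tag{2}$$

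Equation (2) is the distributional form of Equation (1). The mass missing from a row of $T_o$ is the probability that $o$ cannot be executed.

**Definition 7.** A *stochastic branch* $b$ is a branch with measurable constraints, a weight in $[0,1]$, and a partition of its mask into blocks. Each block has a probability kernel that draws its new values given some old values. Those new and old values form the kernel's scope, which must also be a clique of the shape.

From the branch's first mode, the kernel $P_b$ draws the blocks independently, moves to the second mode, discards outcomes that violate a constraint, and multiplies by the weight. From other modes it is zero. A probabilistic domain *conforms* to $\Sigma$ if every $P_o$ is a finite sum of kernels $P_b$ with shapes in $\Sigma$.

Since $P_o$ vanishes outside $I_o$, preconditions must now be expressed through the constraints. This reflects the fact that successfully starting an option changes the distribution of the state.

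**Theorem 4.** *For every signature $\Sigma$, the following are equivalent.*

1. *$\kappa(\Sigma)<\infty$.*
2. *Every probabilistic domain that conforms to $\Sigma$ has an exact abstract MDP.*
3. *Every such domain has finite real matrices $T_o$ and vectors $\lambda,\eta$ for which each plan's success probability is $\lambda^{\top}T_{o_1}\cdots T_{o_L}\eta$.*

*When these hold, a domain with $r$ constraints and block kernels needs at most $\exp_1\big((r+|Q|)2^{O(n^3)}\big)$ abstract states.*

*Proof.* (1 ⇒ 2) For a nonempty branch sequence $\beta=b_1\cdots b_L$, let $\nu_\beta=\mu_0P_{b_1}\cdots P_{b_L}$. When $\nu_\beta\neq0$, let $\mu_\beta$ be its normalization. We show that there are finitely many distinct $\mu_\beta$.

The measure $\nu_\beta$ can be computed on the history graph. Give the initial vertices the restriction of $\mu_0$ to the first mode of $\beta$, and draw every fresh block from its kernel. Multiply by the weights and by the indicators of all constraint instances. Then read off the last mode and the final vertices.

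Let the *core* be the union of the components that contain an initial or a final vertex. It has at most $K=2n\kappa(\Sigma)$ vertices. Every kernel or constraint instance lies entirely inside the core or entirely outside it. The values outside are therefore drawn independently of those inside, and the product of indicators splits in the same way. The outside and the weights contribute only a constant factor, which normalization removes.

Number the core vertices in order of creation. Repeating a constraint instance does not change the product of indicators. A kernel instance is never repeated, since each vertex is drawn once. Hence $\mu_\beta$ is determined by:

- the first and last modes;
- the size of the core, and the numbers of its initial and final vertices;
- the *set* of kernel and constraint instances on the core.

There are at most $|Q|^2K^{2n+1}2^{rK^{2n}}$ possibilities, and Lemma 1 gives the stated bound.

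Take $\mu_0$ and the distinct $\mu_\beta$ as abstract states. Each $\mu_0P_b$ is zero or a positive multiple of $\mu_b$, and each $\mu_\beta P_b$ is zero or a positive multiple of $\mu_{\beta b}$. Summing over the branches of $o$ gives Equation (2).

(2 ⇒ 3) Let $\lambda$ select state 0, and let $\eta_j=\mu_j(g)$.

(3 ⇒ 1) Suppose $\kappa(\Sigma)=\infty$. Build a domain with modes *alive* and *dead*, in which death is permanent and the goal is to be alive. It starts alive, and all initial and redrawn values are independent and uniform on $[0,1]$.

For each shape and each choice of arcs there is an option, which is always executable. It redraws the mask, checks $v<u$ for each arc $u\to v$, and dies if a check fails. The domain conforms to $\Sigma$. Each option needs one branch for passing all checks, one for each possible first failure, and one for starting dead.

Let $p$ be a prime. Some history graph contains a tree with exactly $p$ vertices. Root this tree, and direct each edge away from the root at one step that supplies it. The resulting plan succeeds exactly when values decrease away from the root.

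This event has probability $\prod_v1/|D_v|$, where $D_v$ is the subtree rooted at $v$ (Knuth 1973). Indeed, the root is largest with probability $1/p$. Given that event, the relative orders within its subtrees are independent and uniform, so induction applies. The success probability is thus $1/(pk)$ for some positive integer $k$.

Suppose statement 3 held. Let $A\subseteq\mathbb{R}$ be the ring generated by 1 and the finitely many entries of $\lambda$, $\eta$ and the $T_o$. It contains every success probability, and therefore contains $1/p$ for every prime $p$.

A field that is finitely generated as a ring is finite (Atiyah and Macdonald 1969, Chapter 7, Exercise 6). The quotient of $A$ by a maximal ideal therefore has some prime characteristic $p$. That ideal contains $p$, which is invertible in $A$. This is a contradiction. ∎

The two guarantees differ. The placing signature has $\ell=3$ and $\kappa=\infty$, so it guarantees an exact set-based model but not an exact probabilistic one. If placing also retracts the hand, it guarantees both, provided preconditions add no edges.

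The gap appears even for one abstract subgoal option. Let $x$ and $y$ start independent and uniform on $[0,1]$, and let the option require $y<x$ and redraw $y$ uniformly. It can be executed $k$ times with probability $\int_0^1x^k\,dx=1/(k+1)$. The ring argument shows that this domain has no exact abstract MDP.

## Testing a Signature

Both conditions can be tested without examining any classifier.

**Theorem 5.** *Given a signature $\Sigma$, deciding whether $\ell(\Sigma)<\infty$ is PSPACE-complete, and so is deciding whether $\kappa(\Sigma)<\infty$.*

*Proof.* By Lemma 1, unboundedness is witnessed by an accepting run containing a loop with an active letter. Such a run can be guessed one letter at a time in polynomial space. Both problems are therefore in PSPACE (Savitch 1970).

For hardness, take a closed quantified CNF formula whose variables $z_1,\dots,z_m$ are quantified in that order. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer 1973). We construct a signature of polynomial size that has $\ell=\infty$ if the formula is true, and $\kappa<\infty$ if it is false.

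*Registers.* A *register* $\rho$ is a pair of variables $\rho^-,\rho^+$ that are always overwritten together. A *copy* of $\rho$ is a pair of their vertices that are live together. Shapes are assembled from three operations.

- *Erasing* $\rho$ overwrites it and adds no edges.
- *Setting* $\rho$ overwrites it and joins its two new values.
- *Deriving* $\rho$ from $\rho_1,\dots,\rho_k$ overwrites all $k+1$ registers. It joins the new $\rho^-$ to the old $\rho_1^-$, each old $\rho_j^+$ to the old $\rho_{j+1}^-$, and the old $\rho_k^+$ to the new $\rho^+$. The old copies of the $\rho_j$ become the *children* of the new copy of $\rho$.

A copy is *good* if it was set, or was derived from children that are all good.

For $i\le m$ and $c\in\{0,1\}$, use registers $A_{i,c}$, $D_{i,c}$ and $W_i$, of *level* $i$. At level $m+1$, use a register $W_{m+1}$ and a register $C_j$ for each clause $j$. Add one further variable $u$. The shapes are these.

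1. Set $A_{i,c}$ and erase all registers of level greater than $i$.
2. For each literal "$z_i=c$" of clause $j$, set $C_j$ and erase $A_{i,1-c}$.
3. Derive $W_{m+1}$ from all the $C_j$.
4. Derive $D_{i,c}$ from $A_{i,c}$ and $W_{i+1}$.
5. If $z_i$ is universal, derive $W_i$ from $D_{i,0}$ and $D_{i,1}$. If it is existential, derive $W_i$ from either one.
6. Overwrite $u$ and $W_1$, joining the old $u$ to the old $W_1^-$ and the old $W_1^+$ to the new $u$.

A copy is overwritten when it is used, so it has at most one parent. The derivation rules are acyclic. The copies thus form trees whose size is bounded independently of the history, and every edge not incident to a vertex of $u$ lies within one tree. Children are joined in series, so by induction the two vertices of a copy are connected within its subtree exactly when it is good.

*If the formula is true,* we build a good copy of $W_i$ recursively, given values of $z_1,\dots,z_{i-1}$ that make the rest of the formula true. For a winning value $c$ of an existential variable, or for each value of a universal one, apply shape 1, build $W_{i+1}$, and apply shape 4. Then apply shape 5. At level $m+1$, apply shape 2 to a true literal of each clause, followed by shape 3.

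The recursive call overwrites only registers of level greater than $i$, and registers $A_{i',c'}$ that disagree with the current assignment. It therefore preserves every pending copy. We obtain a sequence that produces a good $W_1$ after any history and never overwrites $u$. Alternating it with shape 6 gives paths through arbitrarily many vertices of $u$, so $\ell=\infty$.

*If the formula is false,* we show that no copy of $W_1$ is good. Suppose one is. In its tree, consider a copy of $D_{i,c}$ derived at step $t_1$ from a copy of $A_{i,c}$ that was set at step $t_0$.

Step $t_0$ erased all registers of level greater than $i$, so no earlier copy at those levels can contribute to this derivation. Every $C_j$ below this copy of $D_{i,c}$ was therefore set between $t_0$ and $t_1$. None was set using the literal $z_i=1-c$, since that would have erased the copy of $A_{i,c}$. Hence, for each copy of $W_{m+1}$ in the tree, the values named by its ancestors satisfy every clause. The tree is then a winning strategy for the existential player, a contradiction.

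It follows that no two vertices of $u$ are connected. Each is adjacent to at most two trees, so every component lies within two trees and one further vertex. Thus $\kappa<\infty$. ∎

## Related Work

The problem, the image operator and the grounding scheme are due to Konidaris, Kaelbling, and Lozano-Perez (2014), who later introduced distributional symbols (2015; 2018). Their PDDL constructions treat each cell of a partitioned option as a separate option. Theorem 1 also covers sets of states that straddle cells, and effects that depend continuously on the starting state. Theorem 3 shows that exact treatment of straddling is impossible without some restriction.

Rodriguez-Sanchez and Konidaris (2024) show that finite *dynamics-preserving* abstractions correspond to the strong subgoal property. Their abstraction is a function of the low-level state that must determine the entire next-state distribution. Definition 6 asks only for the distribution that results from each plan, which is why Theorem 4 can include options that are not subgoal options. Ahmetoglu et al. (2025) characterize when abstract states grounded in distributions yield a Markov, approximately model-preserving process, including for factored actions. Theorem 4 addresses the complementary question of which dependency structures guarantee a finite, exact one.

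The closest technical work is in the verification of data-aware systems. Damaggio, Deutsch, and Vianu (2012) restricted the flow of data between steps through *feedback freedom*. Felli, Montali, and Winkler (2022, Theorem 5.10) generalized this to *bounded lookback*, and proved that it yields a finite summary for systems with linear arithmetic. Gianola, Montali, and Winkler (2024) extended the result to systems with databases. Our history graphs are a form of their computation graphs, and the finiteness assertion in Lemma 2 follows their reasoning. These works use the condition as a sufficient one.

Geatti et al. (2023) observe that bounded lookback for temporal formulas is decidable for a given bound, and remark that the existence of a bound is undecidable. Their graphs are generated by a formula and contract equalities. Theorem 5 concerns only the signatures defined here.

Several proofs adapt familiar devices. Lemma 1 is an instance of finite-state recognition on graphs of bounded width (Courcelle 1990), and removing a path to reduce width, as in Lemma 2, is a standard pathwidth argument. Nested encodings like those of Theorem 2 are a usual source of non-elementary lower bounds (Frick and Grohe 2004). Monitors that guess an error in a counter computation appear in undecidability proofs for weighted automata (Almagor, Boker, and Kupferman 2011).

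## Discussion and Conclusions

Subgoal options are one way to keep dependencies from accumulating along a plan. We have identified the general requirement: *a signature guarantees exact set-based symbols precisely when its chains are bounded, and exact probabilistic symbols precisely when its clusters are bounded*. Both are properties of a collection of skills. Placing an object at the hand and moving the hand to the object are each harmless alone, but together they lose the guarantee.

The results have three main limits. First, necessity is a statement about signatures. The hard domains use their own options, classifiers and modes, and a particular domain with an unbounded signature may still be easy. Second, Theorem 2 shows that an exact model may be far too large to build. Third, we have considered only exact evaluation of fixed sequences of options. Which signatures guarantee small models, or finite approximate ones, remains to be determined.
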